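# On Inferential Sequences for Wavelet Estimators of the Intensity of Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of de Miranda and Morettin on the wavelet estimator of a square integrable intensity, its successive variances and their unbiased estimators. The hypotheses are theirs: finite second moments, their Assumption A, no internal correlation, and bounded wavelets of compact support. Each multiple series in the theorem is the integral of a power of one function, so that a single variance identity suffices. We prove the theorem pointwise for every truncation level, and against bounded test functions of compact support for the untruncated series. Read pointwise, the untruncated statement is false, and no other estimator can repair it. Short proofs of the bias bounds for Hölder intensities are also given, for wavelets whose supports tile the observation interval.

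**Keywords.** Inferential sequence, intensity, non-internally correlated point processes, projection kernel, threshold, wavelets.

## 1. Introduction

This article concerns the wavelet estimation of the intensity $p$ of a point process $N$ observed on $[0,T]$. Estimators of this kind appear in Brillinger (1997), de Miranda and Morettin (2006, 2011), Reynaud-Bouret and Rivoirard (2010) and Taleb and Cohen (2018). We write [MM] for the 2006 report, and our comments and theorem numbers refer to that version only.

The main result of [MM] is its Theorem 4.5, together with Theorem 4.4. For non-internally correlated processes under Assumption A, recalled below, it provides an *inferential sequence* for $p$: an unbiased estimator, a non-negative unbiased estimator of its variance, one of the variance of the latter, and so on. The $n$-th term is a series over $2^n$-tuples of wavelets. The proof in [MM] expands its variance over pairs of tuples, reindexes the result, and obtains positivity by a separate rearrangement.

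Our approach is to sum the series first. The $n$-th term is then $\int f^{2^n}dN$ for a function $f$ that does not depend on $n$, and the theorem reduces to
$$\operatorname{Var}\int h\,dN=E\int h^2\,dN .$$
No covariance of tuples is computed, and positivity is evident.

The closed form also shows in what sense the theorem holds. [MM] specifies no mode of convergence for its infinite series. We prove the identities, under the same hypotheses, for the series tested against bounded functions of compact support, and hence also as identities of formal series. We prove them pointwise for the truncated series (Theorems 5.4 and 5.5 of [MM]). **We do not prove the untruncated statement pointwise, because it is false in that sense:** at almost every point the estimator sums to zero almost surely.

The ingredients are known. The covariance formula is classical (Daley and Vere-Jones, 1988) and is Proposition 3.3 of [MM]; we prove it again. Its use for kernel estimators of intensities is standard, see van Lieshout (2012). So are the kernel form of a wavelet projection and its localization, see Kelly, Kon and Raphael (1994) and Härdle et al. (1998). The closest precursor of our argument is the positivity step of [MM], which ends by recognizing a square. We carry that factorization to the end and derive the whole theorem from it. The non-existence of a pointwise unbiased estimator is the Poisson analogue of a theorem of Rosenblatt (1956); see also Liu and Brown (1993).

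Section 2 fixes the notation, and Section 3 contains the assumptions and the variance identity. The main theorem is proved in Section 4. Section 5 treats the bias under thresholding, and Section 6 makes some final comments.

## 2. Background

**2.1. Notation.** Functions are real and Borel measurable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$, $\|\cdot\|_\infty$ for the essential supremum norm, and $\chi_A$ for an indicator. The diagonal of $[0,T]^2$ is $D$, and $C=[0,T]^2\setminus D$. The letter $c$ denotes constants depending only on the wavelets.

**2.2. Point processes.** Let $N$ be a point process on $\mathbb R$, with mean measure $\mu=EN$. As in [MM], we assume $E\{N[0,T]^2\}<\infty$. For bounded $f$ put
$$N(f)=\int_0^T f\,dN,\qquad \mu(f)=\int_0^T f\,d\mu .$$
The covariance measure $\Gamma=E(N\times N)-\mu\times\mu$ is a finite signed measure on $[0,T]^2$. For bounded $f,g$ we have Campbell's formulas
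$$EN(f)=\mu(f),\qquad \operatorname{Cov}(N(f),N(g))=\iint f(u)g(v)\,d\Gamma. \tag{1}$$
They are definitions when $f,g$ are indicators, and they extend by linearity and uniform approximation.

**2.3. Wavelets.** Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, with $\int\psi=0$. As in [MM], both are bounded and compactly supported. Put $\psi_{i,j}(t)=2^{j/2}\psi(2^jt-ib)$, where $b>0$ is the translation step, and define $\phi_{i,j}$ likewise.

Fix $\ell\in\mathbb Z\cup\{-\infty\}$. Let $\{\psi_\eta:\eta\in Z\}$ be the orthonormal basis made of the $\psi_{i,j}$ with $j\ge\ell$ and, if $\ell$ is finite, the $\phi_{i,\ell}$. For an integer $J\ge\ell-1$, let $Z_J$ be what remains of $Z$ when the $\psi_{i,j}$ with $j>J$ are removed.

At any point, at most $c$ wavelets of scale $j$ are non-zero, and each is bounded by $c2^{j/2}$. Summing over the scales,
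$$\sum_{\eta\in Z_J}|\psi_\eta(t)|\,\sup|\psi_\eta|\le c2^J\qquad\text{for all }t. \tag{2}$$
Thus the orthogonal projection $P_J$ onto the closed span of $\{\psi_\eta:\eta\in Z_J\}$ has the kernel
$$K_J(t,s)=\sum_{\eta\in Z_J}\psi_\eta(t)\psi_\eta(s).$$
The $\phi_{i,J+1}$ form another orthonormal basis of that space, so $K_J(t,s)=\sum_i\phi_{i,J+1}(t)\phi_{i,J+1}(s)$ almost everywhere. Consequently
$$|K_J(t,s)|\le c2^J\chi_{\{|t-s|\le c2^{-J}\}}\ \text{ a.e.},\qquad\text{and so}\qquad \|P_Jg\|_\infty\le c\|g\|_\infty . \tag{3}$$

## 3. Assumptions and Sure Inference Analysis

**3.1. Assumptions.** The following three conditions are those of [MM].

**Assumption B.** The measure $\mu$ has a locally integrable density $p_N$, and $\mu(\Delta)-P\{N(\Delta)=1\}=o(|\Delta|)$ as the interval $\Delta$ shrinks to any given point.

**Assumption A.** Assumption B holds, and on the diagonal $E(N\times N)$ is the image of $\mu$ under $t\mapsto(t,t)$.

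**Definition 3.1.** $N$ is *non-internally correlated* (NIC) if its counts on disjoint sets are uncorrelated.

Under Assumption B, Lebesgue's differentiation theorem identifies $p_N$ almost everywhere with the intensity $\lim P\{N(\Delta)=1\}/|\Delta|$. Moreover, a given Lebesgue null set almost surely contains no point of $N$, so such sets may be ignored in $N(f)$. We put $p=p_N\chi_{[0,T]}$ and assume throughout, as in [MM], that $p\in L^2$.

**Proposition 3.1.** *Under Assumption A, for bounded $f$ and $g$,*
$$\operatorname{Cov}(N(f),N(g))=\iint_C f(u)g(v)\,d\Gamma+\mu(fg). \tag{4}$$
*If $N$ is also NIC, the double integral vanishes, and in particular*
$$\operatorname{Var}N(f)=\mu(f^2). \tag{5}$$

**Proof.** Since $\mu$ has a density, $(\mu\times\mu)(D)=0$. By Assumption A, the diagonal therefore contributes $\mu(fg)$ to (1), which gives (4).

Let $N$ be NIC and let $r\in(0,T)$ be rational. Then $\Gamma$ vanishes on every Borel rectangle contained in $[0,r]\times(r,T]$, hence on all Borel subsets of this set, by uniqueness of measures. These countably many sets and their mirror images cover $C$. ■

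**3.2. Sure inference analysis.** The distribution-free confidence bands of [MM] are built from the following object.

**Definition 3.2.** A triple $(X,(V_n)_{n\ge1},(\hat V_n)_{n\ge1})$, with $X,\hat V_n$ random variables and $V_n$ real numbers, is an *inferential sequence* for $x\in\mathbb R$ if
$$EX=x,\quad \operatorname{Var}X=V_1,\quad\text{and}\quad E\hat V_n=V_n,\quad \operatorname{Var}\hat V_n=V_{n+1},\quad \hat V_n\ge0\quad(n\ge1).$$
For a function $x(t)$, the same is required at each $t$.

## 4. Estimation of the Intensity

**4.1. Estimation of the wavelet coefficients.** We begin with an arbitrary integral of the intensity.

**Theorem 4.1.** *Let $N$ be NIC and satisfy Assumption A. For every bounded $f$, the triple $\big(N(f),\ \mu(f^{2^n}),\ N(f^{2^n})\big)$ is an inferential sequence for $\mu(f)$.*

**Proof.** By (1) and (5), $N(f^{2^n})$ has mean $\mu(f^{2^n})$ and variance $\mu(f^{2^{n+1}})$ for every $n\ge0$. For $n\ge1$ its integrand is non-negative. ■

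The coefficient $\beta_\eta=\langle p,\psi_\eta\rangle=\mu(\psi_\eta)$ is estimated by $\hat\beta_\eta=N(\psi_\eta)$. Its mean, its covariances and its inferential sequence are given by (1), (4) and Theorem 4.1 with $f=\psi_\eta$.

**4.2. Estimation of the intensity function.** The estimators of [MM] are
$$\hat p=\sum_{\eta\in Z}\hat\beta_\eta\psi_\eta,\qquad \hat V_n=\sum_{\eta\in Z^m}N(\psi_{\eta_1}\cdots\psi_{\eta_m})\,\psi_{\eta_1}\cdots\psi_{\eta_m},\quad m=2^n,$$
and $V_n$ is the last series with $\mu$ in place of $N$. The truncated versions use $Z_J$ in place of $Z$. We write $\hat p_J=\sum_{Z_J}\hat\beta_\eta\psi_\eta$ and $p_J=\sum_{Z_J}\beta_\eta\psi_\eta$.

To evaluate these series is to replace each free factor $\psi_\eta$ by a number $a_\eta$. For $m\ge1$ this gives
$$\hat S_m=\sum_{\eta\in Z^m}N(\psi_{\eta_1}\cdots\psi_{\eta_m})\,a_{\eta_1}\cdots a_{\eta_m},\qquad
S_m=\sum_{\eta\in Z^m}\mu(\psi_{\eta_1}\cdots\psi_{\eta_m})\,a_{\eta_1}\cdots a_{\eta_m}. \tag{6}$$
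A sum over $Z^m$ means the limit of the sums over $Z_k^m$ as $k\to\infty$, in mean square if the terms are random. We consider two evaluations, each with a target $x$ and a function $f$.

* **(P) Truncated series, at a point.** Fix $J$ and $t$. Let $a_\eta=\psi_\eta(t)$ for $\eta\in Z_J$ and $a_\eta=0$ otherwise. Put $x=p_J(t)$ and $f=K_J(t,\cdot)$.
* **(W) Untruncated series, against a test function.** Fix a bounded $g$ of compact support. Let $a_\eta=\langle g,\psi_\eta\rangle$ for all $\eta$. Put $x=\langle p,g\rangle$ and $f=g$.

In both cases $\hat S_1$, $S_{2^n}$ and $\hat S_{2^n}$ are the evaluations of $\hat p$, $V_n$ and $\hat V_n$.

**Theorem 4.2 (Inferential sequence for the intensity).** *The following hold in each of the cases (P) and (W).*

(i) *Under Assumption B, the series (6) converge,*
$$\hat S_m=N(f^m),\qquad S_m=\mu(f^m), \tag{7}$$
*and $\hat S_1$ is unbiased for $x$.*

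(ii) *Under Assumption A,*
$$\operatorname{Var}\hat S_1=\sum_{(\eta,\xi)\in Z^2}\Big(\iint_C\psi_\eta(u)\psi_\xi(v)\,d\Gamma+\mu(\psi_\eta\psi_\xi)\Big)a_\eta a_\xi .$$

(iii) *If $N$ is NIC and satisfies Assumption A, then $(\hat S_1,S_{2^n},\hat S_{2^n})$ is an inferential sequence for $x$.*

**Proof.** Let $f_k=\sum_{\eta\in Z_k}a_\eta\psi_\eta$. By (2), integrated against $|g|$ in case (W), we have $\sum_{Z_k}|a_\eta|\sup|\psi_\eta|<\infty$. We may therefore multiply out $f_k^m$ and integrate term by term. This shows that the sums (6) over $Z_k^m$ are $N(f_k^m)$ and $\mu(f_k^m)$. Likewise, under Assumption A, (4) shows that the sum in (ii) over $Z_k^2$ is $\operatorname{Var}N(f_k)$.

In case (P), $f_k=f$ for $k\ge J$, and there is no limit to take.

In case (W), $f_k=P_kg$ tends to $g$ in $L^2$ and is uniformly bounded by (3). Hence $h_k=f_k^m-g^m$ is uniformly bounded and tends to $0$ in $L^2$, so that
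$$E|N(h_k)|\le\mu(|h_k|)\le\|p\|\,\|h_k\|\to0 .$$
Since $|N(h_k)|$ is dominated by a fixed multiple of $N[0,T]$, the convergence also holds in mean square.

This proves (7) and (ii). Finally, $E\hat S_1=S_1=\sum\beta_\eta a_\eta=x$, and (7) turns (iii) into Theorem 4.1. ■

Case (W) gives Theorems 4.4 and 4.5 of [MM] in the weak sense; there $d\Gamma$ is written $q_2(u,v)\,du\,dv$ on $C$. Since $g$ may be any finite combination $\sum a_\eta\psi_\eta$, the mean and variance identities hold as identities of polynomials in the $a_\eta$. They therefore hold also for the formal series. Case (P), together with $\|p-p_J\|\to0$, gives Theorems 5.4 and 5.5 of [MM].

**4.3. The untruncated series at a point.** One cannot take $J=\infty$ in case (P).

**Proposition 4.1.**

(i) *Under Assumption B, for almost every $t$, almost surely $\hat p_J(t)=0$ for all large $J$.*

(ii) *There is no family of statistics $X(t)$, computed from the points in $[0,T]$, such that for every Poisson process with bounded intensity $q$ the variable $X(t)$ is integrable with mean $q(t)$ for almost every $t\in[0,T]$.*

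**Proof.** (i) By (3) and Fubini's theorem, for almost every $t$ and every $J$, the function $K_J(t,\cdot)$ vanishes on $\{s:|s-t|>c2^{-J}\}$ outside a null set. Almost surely the finitely many points of $N$ in $[0,T]$ avoid $t$ and these null sets. Then $\hat p_J(t)=N(K_J(t,\cdot))=0$ for large $J$.

(ii) Suppose that $X$ exists. Consider the countably many intensities $1$, $2$ and $1+\chi_I$, where $I\subset[0,T]$ is an open interval with rational endpoints. Choose $t\in(0,T)$ at which $X(t)$ is integrable and unbiased for all of them.

For $1\le q\le2$, the Poisson law of intensity $q$ on $[0,T]$ has the density
$$L_q=\exp\Big(\int_0^T(2-q)\,ds\Big)\prod_{\tau}\frac{q(\tau)}2\ \le\ e^T$$
with respect to that of intensity $2$, where $\tau$ runs over the observed points. Let $q_k=1+\chi_{I_k}$ with $I_k\downarrow\{t\}$. Then $L_{q_k}\to L_1$ almost surely. Writing $E_2$ for the expectation under intensity $2$, dominated convergence gives
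$$2=E_2\{X(t)L_{q_k}\}\to E_2\{X(t)L_1\}=1,$$
a contradiction. ■

By (i), the pointwise sum $\hat p$ has mean zero almost everywhere, so it is biased unless $p=0$ almost everywhere. The step of [MM] that fails in this reading is the exchange of $E$ with the infinite sum in the proof of its Theorem 4.4(i). Poisson processes with bounded intensity are NIC and satisfy Assumption A, so (ii) excludes any other estimator or method of summation.

## 5. Estimation Under Thresholding

A threshold function is a measurable $\theta:\mathbb R\times\mathbb R_+\to[0,1]$ with $\theta(x,y)=1$ for $|x|\ge y$. For $\lambda\ge0$ put
$$\hat p^{\,\theta}_{J,\lambda}=\sum_{\eta\in Z_J}\theta(\hat\beta_\eta,\lambda\sigma_\eta)\,\hat\beta_\eta\psi_\eta,\qquad \sigma_\eta^2=\operatorname{Var}\hat\beta_\eta .$$

In this section $\ell\le0$, $\operatorname{supp}\psi=[0,T]$ and $b=T$, as for the Haar system on $[0,T]$. At each scale $j\ge0$, the supports of $2^j$ wavelets then tile $[0,T]$, and the other wavelets vanish almost everywhere on it. This is the setting used in the proofs of Theorems 5.1–5.3 of [MM].

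**Theorem 5.1.** *In this setting, suppose that $|p(s)-p(t)|\le K|s-t|^\alpha$ for $s,t\in[0,T]$ outside a null set, where $\alpha>0$. For $J\ge0$ let*
$$R_J=\frac{K^2T^{2\alpha+1}}{4(1-2^{-2\alpha})}\,2^{-2\alpha(J+1)}\chi_{(0,1]}(\alpha),\qquad k_1=\int_0^TK_{-1}(t,t)\,dt .$$

(i) *Under Assumption B, $\|p-E\hat p_J\|^2\le R_J$.*

(ii) *If $N$ is NIC and satisfies Assumption A, then*
$$\|p-E\hat p^{\,\theta}_{J,\lambda}\|^2\le R_J+\lambda^2(k_1+2^{J+1}-1)\|p\|_\infty .$$

**Proof.** By (2), $k_1$ is finite and expectations may be taken term by term.

(i) Extending by continuity, we may assume that $p$ is Hölder on all of $[0,T]$. If $\alpha>1$ its derivative is zero, so it is constant there and $\beta_{i,j}=0$ for $j\ge0$.

In general, on a tile of length $h=2^{-j}T$ the function $p$ is within $Kh^\alpha/2$ of a constant. Since $\psi_{i,j}$ has integral $0$ and norm $1$, the Cauchy–Schwarz inequality gives $\beta_{i,j}^2\le K^2h^{2\alpha+1}/4$. Summing over the $2^j$ tiles and over $j>J$ gives $\sum_{\eta\notin Z_J}\beta_\eta^2\le R_J$.

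(ii) We always have $|x-\theta(x,y)x|\le y$. Thresholding therefore moves the mean of $\hat\beta_\eta$ by at most $\lambda\sigma_\eta$, and by Parseval's identity the squared bias is at most $R_J+\lambda^2\sum_{Z_J}\sigma_\eta^2$. By (5),
$$\sum_{\eta\in Z_J}\sigma_\eta^2\le\|p\|_\infty\sum_{\eta\in Z_J}\int_0^T\psi_\eta^2\,dt=\|p\|_\infty\Big(k_1+\sum_{j=0}^J2^j\Big).\qquad■$$

The bounds of [MM] have $M^2T^{2\alpha+2}$, with $M=\|\psi\|_\infty$, in place of our $T^{2\alpha+1}/4$. They follow from ours because $M^2T\ge\|\psi\|^2=1$. The essential limit of $\psi$ at $0$, assumed in Theorem 5.2 of [MM], is not needed. For the Haar system $k_1=1$.

## 6. Further Comments

Formula (7) also simplifies computation. If $\tau_1,\dots,\tau_r$ are the observed points, the $n$-th variance estimator at level $J$ is
$$\sum_{i=1}^rK_J(t,\tau_i)^{2^n}.$$
The same $r$ numbers thus give the whole sequence.

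The proof of case (P) is unchanged if $Z_J$ is replaced by a subset chosen in advance. Proposition 5.4 and Theorem 5.6 of [MM] use the same formulas with the subset retained by hard thresholding. That subset depends on the data, so the proposed variances are themselves random, and we do not claim those two statements.
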